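# An Exponential Bound on the Miscorrection Probability of Primitive Binary BCH Codes

Claude

*Autonomous unpublished manuscript*

**Abstract**—When more than $t$ errors occur, bounded distance decoding (BDD) of a Reed–Solomon code returns a wrong codeword with probability below $1/t!$. The same value is routinely used for binary BCH codes, for which it is known only as an approximation at lengths far larger than $t$. In this work, we prove a bound for all primitive narrow-sense binary BCH codes of length $n$ and designed distance $2t+1\ge5$. For any number $u\le n/2$ of randomly placed errors, the miscorrection probability is at most $C2^{-t/C}$ and at most $(C/\log\min\{t,n/t\})^{t/3}$, where $C$ is a large absolute constant. Exponential decay is the best possible uniformly in $n$, and $1/t!$ is not an upper bound in general. We then apply the result to error-and-erasure decoding and to product codes.

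## I. Introduction

A bounded distance decoder that receives too many errors either reports a failure or miscorrects. Miscorrections go unnoticed, so their probability is needed in almost every analysis of a system built on Bose–Chaudhuri–Hocquenghem (BCH) codes. Miao, Mandelbaum, Jäkel, and Schmalen [1] recently computed the transition probabilities of BDD and of the error-and-erasure decoder (EaED) that runs BDD twice. Their formulas require the weight distribution, which is unknown for most BCH codes. For EaED, they also assume that the two trials are independent.

For Reed–Solomon codes, McEliece and Swanson [2] bounded the miscorrection probability by $1/t!$ for every field size and every number of errors. This value is also quoted for binary BCH codes [1], [3], [4], but the proof in [2] does not give it for these codes. For fixed $t$ and $n\to\infty$, it follows from the binomial approximation of the weight distribution due to Sidel'nikov [5], which was refined in [6]–[8]. These estimates rest on the Carlitz–Uchiyama bound, which is void once $t$ exceeds about $\sqrt n/2$. For large $t$, Elias's packing argument gives decay that is exponential in $t^2/n$. To our knowledge, no bound exponential in $t$ has been published for $t+1$ errors when $t\approx n^\theta$, for any fixed $0<\theta<1$.

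In this paper, we prove such a bound for all primitive narrow-sense binary BCH codes and all error weights up to half the length. The decay is faster than exponential whenever $t$ and $n/t$ both grow. The bound also holds after shortening by up to one half. It determines the success and failure probabilities of EaED up to an exponentially small relative error, provided errors and erasures occupy at most half the word. It also shows that iterative decoding of product codes with $t\ge C'\log n$ is miscorrection-free with high probability, for crossover probabilities bounded away from $1/2$. All constants are very large, so the results are asymptotic and give no numerical information at practical lengths.

The main step is a new bound on the number of low-weight words with a given syndrome. Describing such words by polynomial equations is classical [9], and Bézout's theorem has been applied to these equations for fixed $t$ [10], [11]. As in Stepanov's method [12], we look for further equations of low degree that hold at the rational points. We find them among the Frobenius conjugates of the parity checks, and we show that their gradients are rarely dependent.

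**Notations**: Vectors are boldface. Powers $\boldsymbol x^z$ and products $\boldsymbol x*\boldsymbol v$ are taken componentwise. We write $q=2^m$, $n=q-1$, and $p_z(\boldsymbol x)=\sum_i x_i^z$, and we use the same power-sum notation for sets. Logarithms are binary, and
$$L:=\log\min\{t,n/t\}.$$

## II. Preliminaries

Let $\mathcal A\subseteq\mathbb F_q^*$ be a set of $N$ locators. We identify a binary word of length $N$ with its support $X\subseteq\mathcal A$. Its syndrome is $(p_1(X),p_3(X),\dots,p_{2t-1}(X))$, and the code $\mathcal C$ consists of the words with syndrome zero. For $N=n$, this is the primitive narrow-sense BCH code of designed distance $2t+1$. Otherwise, it is a shortened version. Its minimum distance is at least $2t+1$ [13].

Throughout, we assume
$$t\ge2,\qquad N\ge n/2,\qquad N\ge 4t+2. \tag{1}$$
In particular, $L\ge1$. For $N=n$, the last condition excludes only the repetition code, which never miscorrects $u\le n/2$ errors.

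BDD returns the codeword within distance $t$ of its input if there is one. Otherwise, it fails and leaves the input unchanged. By linearity, we let $\boldsymbol 0$ be transmitted. Then $P^{\rm mc}_{\sf BDD}(u)$ is the probability that a uniformly random word of weight $u$ is decoded to a nonzero codeword.

We use two standard facts.

**Bézout's bound** [14, Ex. 12.3.1]: Over an algebraically closed field, $k$ polynomials in $k$ variables with degrees at most $D_1,\dots,D_k$ have at most $D_1\cdots D_k$ *nonsingular* common zeros, i.e., zeros at which the Jacobian is invertible.

**Johnson's bound** [13, Ch. 17]: In a binary code of length $N$ and minimum distance at least $d$, a ball of radius $r\le N/2$ contains at most $d/(d-2r+2r^2/N)$ codewords, provided the denominator is positive.

## III. Analysis of Bounded Distance Decoding

### A. Words with a Given Syndrome

For $\boldsymbol s=(s_1,s_3,\dots,s_{2t-1})\in\mathbb F_q^t$, let $M_w(\boldsymbol s)$ be the number of ordered $w$-tuples of distinct elements of $\mathbb F_q^*$ with syndrome $\boldsymbol s$. Once $w-t$ entries are fixed, the others form a $t$-set with a prescribed syndrome, and there is at most one such set. This gives the packing bound
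$$M_w(\boldsymbol s)\le t!\,q^{w-t}. \tag{2}$$
It reflects only that the decoding spheres are disjoint, so it cannot show that miscorrections are rare. Theorem 1 improves on it.

**Theorem 1.** *For all $w\ge2t$ and $\boldsymbol s\in\mathbb F_q^t$,*
$$M_w(\boldsymbol s)\le t!\,q^{w-t}\left(\frac{2^{24}w}{tL}\right)^{(w-t)/3}.$$

*Proof.* See Appendix A. ∎

### B. Miscorrection Probability

Theorem 1 is useful when $L$ is large. When $t$ is a constant fraction of $n$, we instead apply Elias's argument [13, Ch. 17] to words of fixed weight.

**Lemma 1.** *For $u\le N/2$, we have $P^{\rm mc}_{\sf BDD}(u)\le(2t+1)\,2^{-\lfloor t^2/(5N)\rfloor}$.*

*Proof.* See Appendix B. ∎

Together, the two bounds give the main result.

**Theorem 2.** *There is an absolute constant $C$ such that, for every code satisfying (1) and every $u\le N/2$:*

*(a) $P^{\rm mc}_{\sf BDD}(u)\le C\,2^{-t/C}$;*

*(b) $P^{\rm mc}_{\sf BDD}(u)\le (2^{46}/L)^{t/3}$;*

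*(c) if also $u\ge tL$, then $P^{\rm mc}_{\sf BDD}(u)\le C\,2^{-tL/C}$.*

*Proof.* Let $\pi_w$ be the fraction of the words of weight $w$ that lie in $\mathcal C$. Let $\boldsymbol y$ and $\boldsymbol v_j$ be independent uniform words of weights $u$ and $j$. Then
$$P^{\rm mc}_{\sf BDD}(u)=\sum_{j=0}^t\binom Nj\,P(\boldsymbol y+\boldsymbol v_j\in\mathcal C\setminus\{\boldsymbol 0\}).$$
The law of $\boldsymbol y+\boldsymbol v_j$ is invariant under permutations, so this word is uniform given its weight. Moreover, $\sum_{j\le t}\binom Nj\le\binom{N+t}{t}\le(2q)^t/t!$. We may assume $u>t$, and we obtain
$$P^{\rm mc}_{\sf BDD}(u)\le\frac{(2q)^t}{t!}\max_w\pi_w, \tag{3}$$
where $\max\{2t+1,u-t\}\le w\le u+t$. All these weights satisfy $w\le3N/4$.

Fix an integer $w_0$ with $2t\le w_0\le\max\{2t,u-t\}$. Draw $w$ distinct locators in random order and condition on the first $w-w_0$. The last $w_0$ are uniform among at least $(N/4)^{w_0}\ge(q/8)^{w_0}$ tuples. They complete a codeword only if they have one prescribed syndrome. Hence
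$$\pi_w\le(8/q)^{w_0}\max_{\boldsymbol s}M_{w_0}(\boldsymbol s).$$
Since $2^t8^{w_0}\le2^{7(w_0-t)}$, Theorem 1 and (3) yield
$$P^{\rm mc}_{\sf BDD}(u)\le\left(\frac{2^{45}w_0}{tL}\right)^{(w_0-t)/3}. \tag{4}$$
Taking $w_0=2t$ proves (b). For (a) and (c), there are two cases.

**Case 1:** $L\ge2^{50}$. Then (b) is at most $2^{-t}$, which gives (a). If $u\ge tL$, take $w_0=\lfloor tL/2^{48}\rfloor$, which lies between $4t$ and $u-t$. Then (4) is at most $2^{-(w_0-t)}\le2^{-tL/2^{49}}$, which gives (c).

**Case 2:** $L<2^{50}$. Then $t$ or $n/t$ is bounded by an absolute constant. In the first situation, (a) is trivial for large $C$. In the second, it follows from Lemma 1. As $L$ is bounded, (c) follows from (a) after enlarging $C$. ∎

### C. Lower Bounds

The classical subspace codewords show how far Theorem 2 can be improved.

**Theorem 3.** *Let $N=n$ and $t=2^\kappa-1$ with $2\le\kappa\le m-2$. Then*
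$$P^{\rm mc}_{\sf BDD}(t+1)\ge\frac1{t!}\cdot\frac{(2t+1)!}{n^{t+1}}.$$
*This exceeds $1/t!$ if $t\ge2\sqrt n$, and it is at least $4^{-(t+1)}$ if $\kappa=m-2$.*

*Proof.* For $1\le z\le2t$, the map $x\mapsto x^z$ has degree at most $\kappa$ over $\mathbb F_2$. It therefore sums to zero over any subspace of dimension $\kappa+1$. The $2t+1$ nonzero elements of such a subspace form a codeword, and each $(t+1)$-subset of them is miscorrected. Thus
$$P^{\rm mc}_{\sf BDD}(t+1)\ge\binom{2t+1}{t+1}\Big/\binom n{t+1}\ge\frac{(2t+1)!}{t!\,n^{t+1}}.$$
If $t\ge2\sqrt n$, then $(2t+1)!\ge(4\sqrt n/\mathrm e)^{2t+1}>2^tn^{t+1/2}>n^{t+1}$. If $\kappa=m-2$, use $(2t+1)!/t!\ge(t+1)^{t+1}$ and $t+1=q/4$. ∎

**Remark 1:** Theorem 2(a) is therefore optimal up to the value of $C$. The failure of $1/t!$ already occurs for short codes. For the $[255,55,63]$ BCH code, it is exceeded by a factor of at least $63!/255^{32}>10^{10}$.

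**Remark 2:** Fix $0<\beta<1$ and let $N=n$ and $t\le n^{1-\beta}$, so that $L\ge\beta\log t$. In this range, the exponent in Theorem 2(c) has the optimal order $t\log t$. Indeed, the decoding spheres cover a fraction at least $\binom nt/q^t\ge(2t)^{-t}$ of all words. As the all-one word is in $\mathcal C$, they cover the same fraction of the words of weight below $n/2$. Among these, the words of weight at most $n/4$ form a fraction at most $2\exp(-n/8)$. For large $n$, some $u\in(n/4,n/2)$ thus has $P^{\rm mc}_{\sf BDD}(u)\ge\frac12(2t)^{-t}$.

## IV. Error-and-erasure Decoding

In both applications, we write
$$\varepsilon:=\max_{u\le N/2}P^{\rm mc}_{\sf BDD}(u)\le\min\left\{C2^{-t/C},\,(2^{46}/L)^{t/3}\right\}.$$

### A. Decoding Algorithm

We consider the EaED studied in [1]. It fills the erasures once with a uniformly random pattern and once with the complement of that pattern. BDD is applied to both test words. EaED fails if both trials fail. Otherwise, it outputs a candidate that is closest to the received word on the unerased positions.

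### B. Decoding Transition Probability

Let $u$ errors and $e$ erasures occupy uniformly random disjoint positions. The test words have weights $u+E_1$ and $u+e-E_1$, where $E_1$ is binomial with parameters $e$ and $\frac12$. At least one of them is correctable with probability
$$P_0:=P\big(\min\{E_1,e-E_1\}\le t-u\big).$$

**Theorem 4.** *If (1) holds and $u+e\le N/2$, then $P^{\rm mc}_{\sf EaED}(u,e)\le2\varepsilon$ and*
$$(1-\varepsilon)P_0\le P^{\rm succ}_{\sf EaED}(u,e)\le P_0,$$
$$(1-2\varepsilon)(1-P_0)\le P^{\rm fail}_{\sf EaED}(u,e)\le1-P_0.$$

*Proof.* Condition on $E_1$. Each test word is uniform among the words of its weight, so it is miscorrected with probability at most $\varepsilon$. This proves the first claim.

If one weight is at most $t$, then EaED cannot fail, and it succeeds unless the other trial miscorrects. If both weights exceed $t$, then EaED cannot succeed, and it fails unless a trial miscorrects. Averaging over $E_1$ completes the proof. ∎

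**Remark 3:** Theorem 4 needs neither the weight distribution nor independence of the trials. The anchor bits used in [1] only discard candidates, so the bound $2\varepsilon$ on miscorrections also holds for that decoder.

## V. Application in Product Codes

Consider the $N\times N$ product code with component code $\mathcal C$. Iterative BDD (iBDD) alternately decodes all rows and all columns. It is commonly analyzed by replacing it with *ideal* iBDD, which clears each row or column with at most $t$ errors and leaves the others unchanged [3], [15]. Theorem 2 bounds the error made by this replacement.

**Theorem 5.** *Let (1) hold, and let the channel be binary symmetric with crossover probability $\delta<\frac12$. The probability that iBDD and ideal iBDD ever differ is at most*
$$3N^2\varepsilon+2N\exp\left(-2N(\tfrac12-\delta)^2\right).$$
*For a suitable absolute constant $C'$, this tends to zero as $N\to\infty$ if $t\ge C'\log N$ and $\delta$ stays bounded away from $\frac12$.*

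*Proof.* The two runs agree until the ideal run meets a line (a row or column) that BDD would miscorrect.

In the ideal run, every half-iteration that changes the array clears one of the $2N$ lines permanently. If a half-iteration other than the first changes nothing, no later one does. It therefore suffices to examine $2N+3$ half-iterations, which contain at most $3N^2$ component decodings.

Ideal iBDD commutes with row and column permutations. Hence the input to each of these decodings is uniform given its weight. The probability that it has weight at most $N/2$ and would be miscorrected is at most $\varepsilon$.

Finally, weights never increase in the ideal run. By Hoeffding's inequality, the second term bounds the probability that some line starts with weight above $N/2$. ∎

## VI. Conclusion

We showed that the miscorrection probability of primitive narrow-sense binary BCH codes decays exponentially in $t$, uniformly in the length and in the error weight up to half the length. Two gaps remain. The constants are far too large for code design. Also, for $u$ close to $t$ and $t\le\sqrt n$, we obtain $(\log t)^{-\Omega(t)}$, whereas the binomial approximation suggests $1/t!$.

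## Appendix A: Counting Words with a Given Syndrome

In this appendix, we prove Theorem 1. Put $K=w-t\ge t$. If $2^{24}w\ge tL$, the claim follows from (2). We therefore assume $2^{24}w<tL$, so that $L>2^{25}$. Recall also that $t\ge2^L$. Define
$$\rho=\lceil K/3\rceil,\qquad \ell=\left\lfloor\log\frac{tL}{32\rho}\right\rfloor,\qquad S=\lfloor L/2\rfloor.$$
Since $t/3\le\rho\le w$, we have
$$1\le\ell\le\log L,\qquad S-\ell\ge\frac L4,\qquad 2^{-\ell}\le\frac{64w}{tL}<1,\qquad 2^S\le\sqrt t. \tag{5}$$
Let $\mathcal X$ be the set of tuples counted by $M_w(\boldsymbol s)$.

**Checks of low degree.** Call a triple $(\sigma,a,j)$ of positive integers *admissible* if
$$\ell<\sigma\le S,\qquad a\text{ and }j\text{ are odd},\qquad a<2^{\sigma-\ell},\qquad 2^\sigma(j+1)\le t.$$
For each $\sigma$, there are $2^{\sigma-\ell-1}\lfloor t/2^{\sigma+1}\rfloor\ge t/2^{\ell+3}$ such triples. In total, there are at least $tL/2^{\ell+5}\ge\rho$.

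For an admissible triple, set
$$k=a+2^\sigma j,\qquad z=aq/2^\sigma+j.$$
Both numbers are odd, and $k<t$. Also $z<q/2^\ell$, because $a\le2^{\sigma-\ell}-1$ and $j<q/2^\sigma$. Every $x\in\mathbb F_q$ satisfies $x^z=(x^k)^{q/2^\sigma}$. Hence every $\boldsymbol x\in\mathcal X$ satisfies
$$p_z(\boldsymbol x)=s_k^{\,q/2^\sigma}. \tag{6}$$

Fix $\rho$ distinct admissible triples $(\sigma_h,a_h,j_h)$, numbered so that $\sigma_1\le\dots\le\sigma_\rho$. Let $z_1,\dots,z_\rho$ be their exponents.

At $\boldsymbol x\in\mathcal X$, the $t$ syndrome equations have gradients $\boldsymbol x^{2b}$ for $0\le b<t$. These are independent, since the $x_i^2$ are distinct. Denote their span by $\mathcal U$. The $\rho$ equations (6) have gradients $\boldsymbol x^{z_h-1}$. We count the tuples in two cases. In both, we use that the degrees of the syndrome equations have product $1\cdot3\cdots(2t-1)\le2^t\,t!$.

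**Case 1: The $t+\rho$ gradients are independent.** Then some $t+\rho$ columns of the Jacobian form an invertible matrix. There are at most $2^w$ choices of these columns and $q^{K-\rho}$ values of the other coordinates. After these choices, $\boldsymbol x$ is a nonsingular solution of a square system. By Bézout's bound, (5), and $w+t\le3K$, this case contains at most
$$2^w\,q^{K-\rho}\,2^t\,t!\left(\frac q{2^\ell}\right)^{\rho}\le t!\,q^K\left(\frac{2^{15}w}{tL}\right)^{K/3} \tag{7}$$
tuples.

**Case 2: The gradients are dependent.** Let $h$ be the smallest index such that $\boldsymbol x^{z_h-1}$ lies in the span of $\mathcal U$ and the vectors $\boldsymbol x^{z_g-1}$, $g<h$. We fix $h$ and write $\sigma=\sigma_h$.

*Step 1: Writing the dependence as a polynomial system.* Put $\boldsymbol y=\boldsymbol x^{q/2^\sigma}$. Its entries are distinct, and $\boldsymbol x=\boldsymbol y^{2^\sigma}$. For $g\le h$, we have $\boldsymbol x^{z_g-1}=\boldsymbol y^{f_g}$ with
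$$f_g=a_g2^{\sigma-\sigma_g}+2^\sigma(j_g-1)<2^\sigma t.$$
The exponent $f_g$ is odd exactly when $\sigma_g=\sigma$. The odd exponents are distinct and smaller than $t$, and $f_h$ is one of them.

With $\nu=h-1+t$ and $\boldsymbol c=(c_1,\dots,c_\nu)$, define
$$\Phi(Y;\boldsymbol c)=Y^{f_h}+\sum_{g=1}^{h-1}c_gY^{f_g}+\sum_{b=0}^{t-1}c_{h+b}Y^{2^{\sigma+1}b}.$$
The dependence provides $\boldsymbol c\in\mathbb F_q^\nu$ such that
$$p_{2b+1}(\boldsymbol y)=s_{2b+1}^{\,q/2^\sigma}\qquad(0\le b<t), \tag{8}$$
$$\Phi(y_i;\boldsymbol c)=0\qquad(1\le i\le w). \tag{9}$$
By the minimality of $h$, the $\nu$ vectors multiplying the $c_g$ in (9) are independent. Thus $\boldsymbol c$ is unique, and it suffices to count the pairs $(\boldsymbol y,\boldsymbol c)$ obtained in this way.

Only the odd exponents contribute to the derivative $\Phi'=\partial\Phi/\partial Y$. Hence $\Phi'(Y)=\Psi(Y^2)$ with $\deg\Psi<t/2$. Moreover, $\Psi\neq0$, because $Y^{f_h-1}$ has coefficient $1$ in $\Phi'$. Consequently,
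$$\Phi'(y_i)\ne0\quad\text{for more than } w-t/2=K+t/2\text{ indices } i. \tag{10}$$

*Step 2: Bounding the kernel of the Jacobian.* Let $\mathcal T\subseteq\mathbb F_q^w\times\mathbb F_q^\nu$ be the kernel of the Jacobian of (8)–(9) at $(\boldsymbol y,\boldsymbol c)$. It consists of the pairs $(\boldsymbol v,\boldsymbol\gamma)$ with
$$\sum_iy_i^{2b}v_i=0\qquad(0\le b<t), \tag{11}$$
$$\Phi'(\boldsymbol y)*\boldsymbol v=\sum_{g<h}\gamma_g\boldsymbol y^{f_g}+\sum_{b<t}\gamma_{h+b}\boldsymbol x^{2b}. \tag{12}$$
The vectors on the right of (12) are independent, so $\boldsymbol v$ determines $\boldsymbol\gamma$. We claim that
$$\dim\mathcal T\le d:=\lfloor7K/8\rfloor. \tag{13}$$

Let $\lambda_i=\prod_{i'\ne i}(y_i^2+y_{i'}^2)^{-1}$. By Lagrange interpolation, $\sum_i\lambda_iF(y_i^2)=0$ whenever $\deg F\le w-2$. Comparing dimensions, the solutions of (11) are exactly the vectors $v_i=\lambda_i\eta(y_i^2)$ with $\eta\in\mathbb F_q[Z]$ and $\deg\eta<K$. Define
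$$\Lambda(\eta)=\big(\Phi'(y_i)\,\lambda_i\,\eta(y_i^2)\big)_{i=1}^w,\qquad \mathcal I=\{\eta:\deg\eta<K,\ \Lambda(\eta)\in\mathcal U\}.$$
The elements of $\mathcal T$ with $\gamma_1=\dots=\gamma_{h-1}=0$ correspond injectively to elements of $\mathcal I$. Therefore $\dim\mathcal T\le\dim\mathcal I+h-1$.

Both $\mathcal I$ and $Z^{2^{\sigma-1}}\mathcal I$ lie in the space of polynomials of degree below $K+2^{\sigma-1}$. On this space, $\Lambda$ is injective by (10) and $2^\sigma\le t$. Since $y_i^{2^\sigma}=x_i$, we also have
$$\Lambda\big(Z^{2^{\sigma-1}}\eta\big)=\boldsymbol x*\Lambda(\eta).$$
So $\Lambda$ maps $\mathcal I$ into $\mathcal U$ and maps $Z^{2^{\sigma-1}}\mathcal I$ into $\boldsymbol x*\mathcal U$.

As $w\ge2t$, the vectors $\boldsymbol x^0,\boldsymbol x^1,\dots,\boldsymbol x^{2t-1}$ are independent. The even powers span $\mathcal U$ and the odd powers span $\boldsymbol x*\mathcal U$, so these two spaces meet only in zero. It follows that $\mathcal I\cap Z^{2^{\sigma-1}}\mathcal I=\{0\}$, and hence
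$$2\dim\mathcal I\le K+2^{\sigma-1}.$$
Finally, $2^{\sigma-2}\le\sqrt K/4\le K/24$ and $h-1<K/3$. Thus $\dim\mathcal T\le K/2+K/24+K/3=7K/8$, which proves (13).

*Step 3: Passing to a square system.* By (13), there is a set $J$ of $d$ indices such that no nonzero element of $\mathcal T$ has $v_i=0$ for all $i\in J$. Fix the values $y_i$ for $i\in J$. The Jacobian in the remaining $w-d+\nu$ unknowns then has full column rank.

The $t$ rows belonging to (8) are still independent, because $w-d\ge t$. We can therefore add $K-d+\nu$ of the $w$ equations (9) to (8) and obtain a square system that is nonsingular at $(\boldsymbol y,\boldsymbol c)$. In particular, $K-d+\nu\le w$. There are at most $2^w\cdot q^d\cdot2^w$ choices for $J$, the fixed values, and the selected equations.

*Step 4: Counting the solutions.* Fix one such square system. The following substitution exploits that it is linear in $\boldsymbol c$. Let $D=2^{\sigma+1}t+1$, choose $\theta\in\overline{\mathbb F}_q\setminus\mathbb F_q$, and put $c_g=\theta+\omega_g^D$ for $1\le g\le\nu$. The equations (9) now have degree at most $2D$.

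Since $D$ is odd and $\theta\notin\mathbb F_q$, each nonsingular solution with $\boldsymbol c\in\mathbb F_q^\nu$ lifts to $D^\nu$ distinct solutions. They are nonsingular because $D\omega_g^{D-1}\ne0$. By Bézout's bound, the number of such solutions before the substitution is at most
$$2^t\,t!\,(2D)^{K-d+\nu}/D^\nu\le2^{t+w}\,t!\,D^{K-d}.$$

Now $D\le3t\,2^{L/2}$ and $t/q\le2^{-L}$, so $D/q\le3\cdot2^{-L/2}\le L^{-8/3}$. Also $K-d\ge K/8$. We sum over the choices in Step 3 and over the $\rho\le2^K$ values of $h$. Using $3w+t\le7K$ and $w\ge2t$, Case 2 contains at most
$$2^{K+3w+t}\,t!\,q^K L^{-K/3}\le t!\,q^K\left(\frac{2^{24}}L\right)^{K/3}\le t!\,q^K\left(\frac{2^{23}w}{tL}\right)^{K/3} \tag{14}$$
tuples.

Adding (7) and (14), and using $K\ge3$, yields Theorem 1. ∎

## Appendix B: Codes with Large Relative Distance

In this appendix, we prove Lemma 1. Let $k=\lfloor t^2/(5N)\rfloor$. The claim is trivial for $k=0$. Otherwise, (1) gives $t>20$ and $2k\le t/10$.

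Fix a nonzero codeword of weight $w\ge2t+1$. The number of words of weight $u$ that share $i$ positions with it is $F(i)=\binom wi\binom{N-w}{u-i}$. With $a=w-i$ and $b=u-i$, these words lie at distance $a+b$ from the codeword. If $F(i)>0$ and $a+b\le1.1t$, then $N-u\ge2t+1$ gives
$$\frac{F(i-1)}{F(i)}=\frac{(w-a)(N-u-a)}{(a+1)(b+1)}\ge\frac{(0.9t+1)^2}{(0.55t+1)^2}\ge2.$$

Each decrease of $i$ adds $2$ to the distance. Applying the inequality $k$ times shows that the ball of radius $r=t+2k$ around the codeword contains at least $2^k$ times as many words of weight $u$ as the ball of radius $t$.

Since $r\le N/2$ and
$$2t+1-2r+2r^2/N\ge1-4k+2t^2/N\ge1,$$
Johnson's bound shows that each word lies in at most $2t+1$ of the larger balls. Summing over the nonzero codewords gives $2^kP^{\rm mc}_{\sf BDD}(u)\le2t+1$. ∎
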